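# A square-root law for learning scramblers with matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus obstruct the training of quantum machine learning models on local properties of a scrambler. Whether a small model with these properties exists at all is a separate question, which we answer for the matrix product state (MPS) architecture. For superpolynomial $M$, any $M$ Pauli expectation values of a Haar random $n$-qubit state can be reproduced exactly with bond dimension $\min(M,2^n)^{1/2+o(1)}$, and this exponent is optimal. For all $k$-qubit marginals with $k$ fixed, the optimal bond dimension is $\Theta(n^{(k-1)/2})$, and such an MPS can be computed from the marginals in polynomial time. Slightly below these thresholds, every MPS is asymptotically uncorrelated with the data.

## 1 Introduction

A quantum machine learning model must be able to express its target, and it must be trainable. Barren plateaus, or exponentially small gradients, obstruct the second requirement [2]. They arise from global cost functions [3] and from targets that scramble information [4]. The MPS architecture is unusually well behaved: it has large gradients for fixed local observables [5, 6], and there is evidence that it avoids poor local minima [7].

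Garcia, Zhao, Bu and Jaffe [1] showed that the plateau returns when an MPS is trained on a local output distribution of a Haar random unitary $V$. The cause is that the local data depend on $V$ only at the scale $2^{-n/2}$. Their learner has to reproduce a local distribution, but not the highly entangled state $V|0^n\rangle$. They treat one output qubit and point to larger subsystems as the setting relevant to scrambling.

This leads to our question: **how much entanglement do the local data of a scrambler force on a model that reproduces them?**

Earlier results do not settle this. Contiguous marginals of area-law states can be approximated with a bond dimension independent of system size [8, 9], but a fixed additive error erases all dependence on $V$. Marginals on just over half of the qubits determine a generic state [10, 11], so they force all of its entanglement. Between these extremes, Carathéodory's theorem matches $M$ diagonal observables with a superposition of $M+1$ basis states. This gives a bond dimension of order $M$, whereas counting parameters only requires order $\sqrt{M/n}$.

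In Theorem 1, we show that the square root is correct for *every* set of Pauli observables, whatever their supports and commutation relations. In Theorem 2, we show that models below this size capture a vanishing fraction of the data. In Theorem 3, we find the exact order for few-body marginals and give an efficient algorithm.

Our main construction compresses the chain one block at a time with nearly Gaussian matrices, in the spirit of tensor-train random projections [12]. Each block requires an exact solution of many quadratic equations. The criterion of Barvinok and Rudelson [13] handles order $\sqrt K$ generic equations in $K$ unknowns. We need almost $K$ equations and a solution close to a given Gaussian vector. We obtain one by successive corrections, reminiscent of Gross's golfing scheme [14], and control them with the Maurey–Pisier inequality [15].

## 2 Main results

### 2.1 MPS architecture

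We consider $n$ qubits and set $N=2^n$. A periodic MPS of bond dimension $D$ has amplitudes
$$\langle x|\phi\rangle=\mathrm{Tr}\,(A_n^{x_n}\cdots A_1^{x_1}),\qquad A_i^{x}\in\mathbb C^{D\times D}.$$
As in [1, 5], it is *unitarily embedded* if $A_i^x=(I_D\otimes\langle x|)U_i(I_D\otimes|0\rangle)$. We allow any $U_i\in U(2D)$. These vectors need not be normalized, but the architecture contains every normalized open chain.

**Lemma 1.** *A unit vector with Schmidt rank at most $r$ across every cut of the chain is a unitarily embedded MPS of bond dimension $4r$.*

Let $S$ be a set of $M\ge1$ non-identity Pauli strings. For Haar random $V$, write
$$t(\phi)=(\langle\phi|P|\phi\rangle)_{P\in S},\qquad t=t(V|0^n\rangle).$$
Define $D_S$ as the least bond dimension of a unitarily embedded MPS with $\langle\phi|\phi\rangle=1$ and $t(\phi)=t$. Our upper bounds use open chains. Our lower bounds hold for all periodic MPS.

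Two sets are of special interest. Let $\mathcal P_k$ contain all strings of weight $1,\dots,k$, and let $\mathcal Z_k\subset\mathcal P_k$ contain those built from $Z$ and $I$. Matching $\mathcal Z_k$ means reproducing every $k$-qubit output distribution. Matching $\mathcal P_k$ means reproducing every $k$-qubit reduced state. For $S=\{Z_1\}$, the product $t(\phi)\cdot t$ is the linear cross-entropy benchmark of [1].

### 2.2 Bond dimension forced by random unitaries

**Theorem 1.** *For every $0<\delta<1$ there is a constant $C$ such that, for large $n$ and every $S$,*
$$\sqrt{\frac{\min(M,\lfloor N^{1-\delta}\rfloor)}{4n}}\;\le\; D_S\;\le\; n^{C}\min(M,N)^{1/2+\delta}.$$
*The lower bound holds almost surely. The upper bound holds with probability $1-o(1)$, uniformly in $S$.*

The difficulty in the upper bound is that the influence of a tensor on an observable decays exponentially with distance [1, 5]. We design a memory that keeps all $M$ observables linearly independent while damping them by at most $2^{-1/2}$ per qubit. The target has size $2^{-n/2}$, which is just small enough to be written into the last block. The other blocks do not depend on $V$.

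Counting strings gives the following corollary, where $h_2$ is the binary entropy.

**Corollary 1.** *If $k\to\infty$ and $S\in\{\mathcal Z_k,\mathcal P_k\}$, then $D_S=\min(M,N)^{1/2+o(1)}$ in probability. For $k=\lfloor\alpha n\rfloor$ with $0<\alpha\le1/2$,*
$$\frac{\log_2D_{\mathcal Z_k}}{n}\to\frac{h_2(\alpha)}2,\qquad \frac{\log_2D_{\mathcal P_k}}{n}\to\frac{\min\{1,\;h_2(\alpha)+\alpha\log_23\}}2 .$$

The second curve saturates at $\alpha\approx0.189$, the counting value of Linden and Wootters [10]. For any smaller $\alpha$, a pure state with exponentially smaller bond dimension has exactly the same marginals as the scrambled state.

The threshold does not come from demanding exact agreement.

**Theorem 2.** *Fix $\delta>0$. For large $n$ and $M\le N^{1-\delta}$,*
$$\mathbb E_V\ \sup_\phi\ \frac{|t(\phi)\cdot t|}{|t(\phi)|\,|t|}\;\le\; C\sqrt{\frac{nD^2\log(nM)}{M}} .$$
*Here $C$ is absolute, and the supremum is over all periodic MPS of bond dimension $D$ with $t(\phi)\neq0$.*

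Hence, if $nD^2\log(nM)=o(M)$, then with high probability every MPS has $|t(\phi)-t|\ge(1-o(1))|t|$. No choice of parameters does appreciably better than predicting zero.

### 2.3 Few-body marginals

For fixed $k$, we remove the loss in Theorem 1 entirely.

**Theorem 3.** *Fix $k\ge1$ and let $n$ be large. Every real vector $(y_P)_{P\in\mathcal P_k}$ with $\max_P|y_P|\le n^{-2k-2}$ equals $t(\phi)$ for a normalized, unitarily embedded MPS of bond dimension $O_k(n^{(k-1)/2})$. Given $y$, such an MPS can be computed to accuracy $\epsilon$ with $\mathrm{poly}(n)\log(2/\epsilon)$ arithmetic operations. Consequently, with probability $1-o(1)$,*
$$D_{\mathcal Z_k}=\Theta_k(n^{(k-1)/2}),\qquad D_{\mathcal P_k}=\Theta_k(n^{(k-1)/2}).$$

The upper bound applies to any scrambler whose few-body correlators are polynomially small in this sense. The algorithm takes the classical training values as input, as in [1]. We make no claim about the cost of measuring them.

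For even $k$, the usual grouping of terms across a cut [16] only gives $n^{k/2}$. We gain a factor $\sqrt n$ by using the Born rule to compare labels at the two ends of the chain.

This gain is unavailable to a hidden Markov model with $w$ states. For such a model, the matrix $\langle Z_AZ_B\rangle$, with $A$ and $B$ ranging over $(k/2)$-subsets of the two halves, has rank at most $w$. For the scrambler it has full rank almost surely, by Lemma 3(iii) below. Thus $w=\Omega(n^{k/2})$.

## 3 Conclusion

The bond dimension needed to reproduce Pauli data of a scrambler is, to leading exponential order, the square root of the number of observables, until it reaches that of the state itself. For few-body data, an MPS of optimal order can be found in polynomial time. The barren plateau of [1] therefore reflects neither a lack of expressive power nor computational hardness of fitting the data.

We have not determined the factor $n^CM^{\delta}$ in Theorem 1. Is $D_{\mathcal P_k}$ within polylogarithmic factors of $\sqrt{M/n}$ whenever $M\le N$? It would also be interesting to know whether preconditioned gradient descent finds these solutions from a random start.

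## References

[1] R. J. Garcia, C. Zhao, K. Bu, A. Jaffe, *Barren plateaus from learning scramblers with local cost functions*, arXiv:2205.06679.

[2] J. R. McClean et al., Nat. Commun. 9, 4812 (2018).

[3] M. Cerezo et al., Nat. Commun. 12, 1791 (2021).

[4] Z. Holmes et al., Phys. Rev. Lett. 126, 190501 (2021).

[5] Z. Liu, L.-W. Yu, L.-M. Duan, D.-L. Deng, arXiv:2108.08312.

[6] T. Barthel, Q. Miao, arXiv:2304.00161.

[7] H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, T. Xiang, arXiv:2606.09988.

[8] Y. Huang, arXiv:1903.10048.

[9] A. M. Dalzell, F. G. S. L. Brandão, Quantum 3, 187 (2019).

[10] N. Linden, W. K. Wootters, Phys. Rev. Lett. 89, 277906 (2002).

[11] N. S. Jones, N. Linden, arXiv:quant-ph/0407117.

[12] B. Rakhshan, G. Rabusseau, *Tensorized random projections*, AISTATS (2020).

[13] A. Barvinok, M. Rudelson, arXiv:2106.08119.

[14] D. Gross, IEEE Trans. Inf. Theory 57, 1548 (2011).

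[15] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206 (1986).

[16] F. Fröwis, V. Nebendahl, W. Dür, arXiv:1003.1047.

[17] C. Schön et al., Phys. Rev. Lett. 95, 110503 (2005).

[18] F. Lust-Piquard, G. Pisier, Ark. Mat. 29, 241 (1991).

[19] U. Haagerup, G. Pisier, Duke Math. J. 71, 889 (1993).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[21] H. E. Warren, Trans. AMS 133, 167 (1968); R. Pollack, M.-F. Roy, Mathematika 40, 380 (1993).

[22] A. R. Calderbank, E. M. Rains, P. W. Shor, N. J. A. Sloane, Phys. Rev. Lett. 78, 405 (1997).

---

Appendix A proves Lemma 1. Appendices B and C develop the probabilistic tools. Appendices D, E and F prove Theorems 1, 2 and 3.

## A Proof of Lemma 1

The vector is generated sequentially by isometries $W_i:\mathbb C^{r_{i-1}}\to\mathbb C^{r_i}\otimes\mathbb C^2$, with $r_0=r_n=1$ and $r_i\le r$ [17]. At bond $i$, write
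$$\mathbb C^{4r}=\mathbb C^{r_i}\oplus E_i\oplus E_i',$$
where $E_i$ and $E_i'$ have dimensions between $r$ and $2r$. Use the same decomposition at bonds $0$ and $n$.

Extend $W_i$ by arbitrary isometries $E_{i-1}\to E_i\otimes\mathbb C^2$ and $E'_{i-1}\to E'_i\otimes\mathbb C^2$, interchanging $E_n$ and $E_n'$ at the last site. Each extension is an isometry and can be completed to a unitary $U_i$. The product $A_n^{x_n}\cdots A_1^{x_1}$ is block off-diagonal on $E_0\oplus E_0'$, so its trace is the original amplitude. ∎

## B Gaussian estimates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{tr}$ for the normalized trace. Let $g,g'$ be independent with law $\mathcal N(0,I/K)$ on $\mathbb R^K$. Let $\gamma,\gamma'$ be standard Gaussian vectors of the appropriate dimension. Complex spaces are treated as real spaces of twice the dimension. Hermitian matrices then become symmetric, with the same norms and normalized traces.

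We write $X\prec a$ if, for every $p\ge1$, there is a $C$ with $\|X\|_{L^p}\le C(\log K)^Ca$. The constant may depend on $p$ and on parameters declared fixed. By Hölder's inequality, $\prec$ respects sums and products. By Markov's inequality, $X\prec a$ implies $X\le K^\epsilon a$ except with probability $O(K^{-s})$, for any fixed $\epsilon,s>0$.

We use three standard facts, where $\nu$ is any seminorm.

* **(G1) Maurey–Pisier [15].** If $F$ is a polynomial map with $\mathbb EF(g)=0$ and derivative $F'$, then $\|\nu(F(g))\|_{L^p}\le\frac\pi2\|\nu(F'(g)g')\|_{L^p}$.
* **(G2) Comparison [15].** If $x$ is a centered Gaussian vector with covariance at most $\sigma^2I$, then $\|\nu(x)\|_{L^p}\le C\sqrt p\,\sigma\,\mathbb E\nu(\gamma)$.
* **(G3) Noncommutative Khintchine [18].** For matrices $T_a$ with dimensions at most $K^{O(1)}$,
$$\Big\|\sum_a\gamma_aT_a\Big\|\prec\max\Big(\Big\|\sum_a T_aT_a^\dagger\Big\|,\Big\|\sum_a T_a^\dagger T_a\Big\|\Big)^{1/2}.$$

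Apply (G3) twice, as in [19]. The matrix with entries $\sum_{a,b}\gamma_a\gamma'_bT_{ijab}$ then has norm $\prec$ the largest norm of the four flattenings $(ia|jb)$, $(ib|ja)$, $(i|jab)$ and $(iab|j)$ of $T$.

**Lemma 2.** *Let $C_1,\dots,C_m$ be linear maps from $\mathbb R^K$ to a Euclidean space, with $\|C_i\|\le a$. Put $\Gamma_{ij}=\langle C_ig,C_jg\rangle$ and $\Gamma_0=\mathbb E\Gamma$. Suppose $\Gamma_0\succeq\lambda I$ and $\eta^2:=ma^2/(\lambda K)\le1$. Then*
$$\|\Gamma_0^{-1/2}\Gamma\,\Gamma_0^{-1/2}-I\|\prec\eta .$$

*Proof.* Replace $C_i$ by $\sum_j(\Gamma_0^{-1/2})_{ij}C_j$. Now $\mathbb E\Gamma=I$, and both $\sum C_iC_i^T$ and $\sum C_i^TC_i$ have norm at most $\eta^2K$.

By (G1), it suffices to bound the matrix $\langle C_ig,C_jg'\rangle$. Its coefficient tensor is $T_{ijab}=(C_i^TC_j)_{ab}/K$. The flattening $(ia|jb)$ has norm $\|\sum C_iC_i^T\|/K\le\eta^2$. The flattening $(ib|ja)$ is the bilinear form
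$$K^{-1}\sum_{i,j}\langle C_iy_j,C_jx_i\rangle,$$
which is at most $\eta^2|x||y|$ by Cauchy–Schwarz. For a unit vector $c$, the map $C(c)=\sum c_iC_i$ has squared Frobenius norm $K$. Hence $(i|jab)$ has squared norm
$$\sup_{|c|=1}K^{-2}\sum_j\|C(c)^TC_j\|_F^2\le\eta^2 .$$
The fourth flattening is symmetric to this one. ∎

**Lemma 3.** *Fix $\delta>0$, and let $M\le N^{1-\delta}$ with $n$ large. For an absolute constant $C$:*

1. *(i) $\mathbb E\nu(t)\le CN^{-1/2}\,\mathbb E\nu(\gamma)$ for every seminorm $\nu$ on $\mathbb R^M$;*
2. *(ii) $|t|\ge\frac12\sqrt{M/N}$ except with probability $C/M$;*
3. *(iii) $t$ has a density on $\mathbb R^M$.*

*Proof.* Let $g$ be complex Gaussian in $\mathbb C^N$ with $\mathbb E|g|^2=1$. Then $t(g)$ is distributed as $|g|^2t$, with independent factors. Apply Lemma 2 to the strings in $S\cup\{I\}$. Their Gram matrix $\Gamma=(\mathrm{Re}\langle Pg,Qg\rangle)$ satisfies $\mathbb E\|\Gamma-I\|=o(1)$. The derivative of $g\mapsto t(g)$ has norm at most $2\|\Gamma\|^{1/2}$.

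Since $\mathbb Et(g)=0$ and $\mathbb E\nu(t(g))=\mathbb E\nu(t)$, (i) follows from (G1) and (G2). The Gaussian Poincaré inequality gives $\mathrm{Var}\,|t(g)|\le C/N$. We also have $\mathbb E|t(g)|^2=M/N$ and $\mathrm{Var}\,|g|^2=1/N$, so Chebyshev's inequality gives (ii).

Finally, $\det\Gamma$ is a nonzero polynomial in $g$. The map $g\mapsto(|g|^2,t(g))$ is therefore a submersion almost everywhere, and its value has a density. This gives (iii). ∎

## C Quadratic equations near a Gaussian vector

**Lemma 4.** *Fix $L\ge1$ and $\delta,\epsilon>0$. Let $F_1,\dots,F_m$ be Hermitian $K\times K$ matrices with $\|F_i\|\le L$ and $(\mathrm{tr}\,F_iF_j)_{ij}\succeq I/L$. Suppose that $m\le\eta^2K$ and $\eta\le K^{-\delta}$. Let $Y$ be Hermitian with $\|Y\|\le\eta$, and let $\nu$ be a seminorm.*

*With probability $1-o(1)$ as $K\to\infty$, uniformly in these data, there is a vector $u$ such that*
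$$\langle g+u|F_i|g+u\rangle=\mathrm{tr}\,F_i(I+Y)\quad\text{for all }i,\qquad \nu(u)\le K^\epsilon\eta\,\mathbb E\nu(g).$$

*Proof.* Pass to the real space, whose dimension we again call $K$. Orthonormalize the $F_i$ with respect to $\mathrm{tr}$, obtaining symmetric matrices $B_i$ with $\|\sum B_i^2\|\le L^3\eta^2K$. Define
$$H(c)=\sum_ic_iB_i,\qquad q(u,v)_i=\langle u,B_iv\rangle,\qquad \pi(X)_i=\mathrm{tr}\,B_iX,\qquad \|u\|_*=\sup_{|c|\le1}|H(c)u| .$$
Write $q(u)=q(u,u)$. We must solve $q(g+u)=\tau$, where $\tau=\pi(I+Y)$. We will use
$$|q(u,v)|\le\|u\|_*|v|,\qquad |\pi(X)|\le\|X\|,\qquad |c|\le\|H(c)\|,\qquad\|u\|_*\le\sqrt K|u| .$$
Let $\Gamma c=q(g,H(c)g)$. Lemma 2 and (G3) give
$$\|\Gamma-I\|\prec\eta,\qquad\|g\|_*=\|\Gamma\|^{1/2}\prec1,\qquad K^{-1/2}\|H(\gamma)\|\prec\eta. \tag{1}$$

**Estimates for one correction.** A *correction of size* $(x,\ell)$ is a vector
$$w=\big(X+H(c(g))\big)g,$$
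where $X$ is a deterministic symmetric matrix with $\|X\|\prec x$, and $c$ is an even polynomial map with mean zero and $\|c'(g)\|\prec\ell$. Put $s=x+\eta\ell$. We claim that, for every seminorm $\nu$,
$$\|H(c)\|\prec\eta\ell,\qquad\|w'(g)\|\prec x+\ell,\qquad\nu(w)\prec s\,\mathbb E\nu(g). \tag{2}$$

Given $g$, the vector $c'(g)g'$ is Gaussian with covariance at most $\|c'(g)\|^2I/K$. The first bound thus follows from (G1), (G2) and (1). The second follows from
$$w'(g)g'=(X+H(c))g'+H(c'(g)g')g .$$

For the third, note that $w$ is odd and so has mean zero. By (G1), it suffices to bound the two terms just displayed. Applying (G2) given $g$, the first has seminorm $\prec s\,\mathbb E\nu(g)$. The second has conditional moments controlled by
$$\|c'(g)\|\,K^{-1/2}\,\mathbb E_\gamma\,\nu(H(\gamma)g).$$
Applying (G2) given $\gamma$, and then (1), shows that this is $\prec\eta\ell\,\mathbb E\nu(g)$. This proves (2).

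In particular, $\|w\|_*\prec s$, and $|\langle a,w\rangle|\prec sK^{-1/2}$ for each deterministic unit vector $a$.

**Iteration.** Put $u_0=0$. Given an odd polynomial map $u_j$, let $r_j=q(g+u_j)-\tau$. We will construct $X_j$ with $\mathbb Er_j=-2\pi(X_j)$. We then set
$$c_j=-\tfrac12(r_j-\mathbb Er_j),\qquad w_j=(X_j+H(c_j))g,\qquad u_{j+1}=u_j+w_j .$$
Take $X_0=Y/2$. Since $\|c_0'\|\le\|g\|_*$, the correction $w_0$ has size $(\eta,1)$.

We show by induction that, for each fixed $j$, the correction $w_j$ has size
$$(x_j,\ell_j)=(\eta^{(j+1)/2},\eta^{j/2}).$$
Put $s_j=x_j+\eta\ell_j$ and $\tilde u=u_j+u_{j+1}$. By (2), using the better size of $w_0$, we have $\|\tilde u'\|\prec1$ and $\nu(\tilde u)\prec\eta\,\mathbb E\nu(g)$ for every $\nu$. Since $r_j=-2\pi(X_j)-2c_j$,
$$r_{j+1}=2\big[q(g,X_jg)-\pi(X_j)\big]+2\big[q(g,H(c_j)g)-c_j\big]+q(\tilde u,w_j). \tag{3}$$

The derivatives of the two brackets and of the last term have norms at most
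$$\|X_jg\|_*+\|g\|_*\|X_j\|\prec x_j,$$
$$\|\Gamma-I\|\,\|c_j'\|+\|H(c_j)g\|_*+\|g\|_*\|H(c_j)\|\prec\eta\ell_j,$$
$$\|\tilde u'\|\,\|w_j\|_*+\|\tilde u\|_*\|w_j'\|\prec s_j ,$$
respectively. Here we also applied (2) separately to $X_jg$ and to $H(c_j)g$. Thus $\|c'_{j+1}\|\prec s_j\le2\ell_{j+1}$.

The first bracket in (3) has mean zero, and so does $c_j$. Hence $\mathbb Er_{j+1}=\pi(\Xi)$, where $\Xi$ is the symmetric part of
$$K\,\mathbb E\big[2g\,(H(c_j)g)^T+\tilde u\,w_j^T\big].$$
Test this matrix against two unit vectors and use the last consequence of (2). This gives $\|\Xi\|\prec\eta\ell_j+\eta s_j\le 3x_{j+1}$. Taking $X_{j+1}=-\Xi/2$ completes the induction.

**Exact solution.** We now have $|r_J|\prec\eta^{(J+1)/2}$ and $\nu(u_J)\prec\eta\,\mathbb E\nu(g)$. Choose a constant $J=J(\delta)$ with $\eta^{(J+1)/2}\le K^{-6}$. With probability $1-o(1)$,
$$|r_J|\le K^{-5},\qquad\|\Gamma-I\|\le\tfrac1{10},\qquad\|u_J\|_*\le\tfrac1{10}.$$
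On the ball $|c|\le K^{-5}$, consider the map
$$c\mapsto c-\tfrac12\big[q(g+u_J+H(c)g)-\tau\big].$$
Its derivative is $e\mapsto(I-\Gamma)e-q(u_J+H(c)g,H(e)g)$, which has norm at most $1/2$. Its value at zero has norm at most $K^{-5}/2$. It therefore has a fixed point $c$, and $u=u_J+H(c)g$ solves the equations.

Jensen's inequality gives $\nu(v)\le C\sqrt K|v|\,\mathbb E\nu(g)$ for every vector $v$. Since $|H(c)g|\le2K^{-5}$ and $\eta\ge K^{-1/2}$, the last term of $u$ is negligible in the bound on $\nu(u)$. ∎

## D Proof of Theorem 1

### D.1 Lower bound

Restrict to a subset of $M'=\min(M,\lfloor N^{1-\delta}\rfloor)$ strings. The normalized expectation values of a nonzero periodic MPS are a smooth function of $4nD^2$ real parameters. If $4nD^2<M'$, the image has measure zero. By Lemma 3(iii), it almost surely misses $t$.

### D.2 Compressing one block

Fix $0<\delta\le1/10$. Let $d=2^\kappa$ be large, and put $b=\lceil\delta\kappa\rceil$ and $R=2^b$, so that $d^\delta\le R\le2d^\delta$. For a matrix $X$, let $\|X\|_2^2=\mathrm{tr}\,X^\dagger X$.

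Call a Hermitian family $F_0,\dots,F_m$ *$\theta$-good* if
$$\mathrm{tr}\,F_i=\delta_{i0},\qquad(\mathrm{tr}\,F_iF_j)_{ij}\succeq(1-\theta)I,\qquad\|F_i\|_2^2\le1+\theta,\qquad\|F_i\|\le L .$$
Here $L\ge2$ is an absolute constant chosen below.

**Lemma 5.** *Let $F_0,\dots,F_m$ be $\theta$-good on $\mathbb C^{dR}$, with $\theta\le1/2$ and $m+1\le d^{2-4\delta}$. For $d\ge d_0(\delta)$, there is a matrix $W:\mathbb C^d\to\mathbb C^{dR}$ such that*
$$A_0=W^\dagger F_0W,\qquad A_i=\sqrt R\,W^\dagger F_iW\quad(i\ge1)$$
*form a $(\theta+d^{-\delta/4})$-good family.*

*Proof.* Let $G$ be a $dR\times d$ matrix of independent complex Gaussians with variance $1/(dR)$. Each event below has probability $1-o(1)$, so all of them hold for some $G$.

**Traces.** Apply Lemma 4 to the matrices $F_i\otimes I_d$ and the vector $g=\mathrm{vec}(G)/\sqrt d$, with $Y=0$ and $\eta=d^{-2\delta}R^{-1/2}$. Use the seminorm $\|U\|+\|U\|_*$ on $dR\times d$ matrices, where
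$$\|U\|_*=\sup\{\|FU\|_2:\ F\in\mathrm{span}_{\mathbb R}(F_i),\ \|F\|_2\le1\}.$$
We have $\|G\|\le3$ by the standard Gaussian estimate [20], and $\|G\|_*\le2$ by Lemma 2. Both quantities also have bounded means. We obtain $W=G+U$ with
$$\mathrm{tr}\,W^\dagger F_iW=\delta_{i0},\qquad\|U\|+\|U\|_*\le d^{-3\delta/2}R^{-1/2}.$$
This gives the required traces exactly. For $F$ in the span, expand
$$\Delta(F):=W^\dagger FW-G^\dagger FG=U^\dagger FG+G^\dagger FU+U^\dagger FU .$$
It follows that
$$\sqrt R\,\|\Delta(F)\|\le7d^{-3\delta/2}\|F\|,\qquad\sqrt R\,\|\Delta(F)\|_2\le5d^{-3\delta/2}\|F\|_2 . \tag{4}$$

**Operator norms.** Apply Bernstein's inequality [20] to $\langle Gx|F_i|Gx\rangle$, for $x$ in a $1/4$-net of the unit sphere of $\mathbb C^d$. For an absolute constant $C_0$, except with probability $2e^{-d}$,
$$\|G^\dagger F_iG-(\mathrm{tr}\,F_i)I\|\le C_0\big(\|F_i\|_2R^{-1/2}+\|F_i\|R^{-1}\big).$$
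Take a union bound over $i$ and set $L=2C_0+2$. Together with (4), this gives, for large $d$,
$$\|A_i\|\le L\quad(i\ge1),\qquad\|A_0-I\|\le LR^{-1/2}. \tag{5}$$

**Gram matrix.** Let $F$ range over the real span of $F_1,\dots,F_m$. For a set $J$ of $d/2$ columns, define
$$Q_J(F)=\frac{4R}{d}\|G_J^\dagger FG_{J^c}\|_F^2,\qquad\zeta_J=\sup_{F\ne0}\left|\frac{Q_J(F)}{\|F\|_2^2}-1\right| .$$
Given $G_{J^c}$, the mean of $Q_J(F)$ is $(2/d)\|FG_{J^c}\|_F^2$. By Lemma 2, this equals $\|F\|_2^2$ up to a relative error $\prec d^{-2\delta}$, uniformly in $F$.

Condition on a $G_{J^c}$ for which this error is at most $1/2$ and $\|G_{J^c}\|\le3$. Apply Lemma 2 again, now to the maps
$$\mathrm{vec}(G_J)/\sqrt{d/2}\ \longmapsto\ \sqrt{4R/d}\;G_J^\dagger F_iG_{J^c}.$$
They act on a real space of dimension $d^2R$ and have norms $O(\sqrt R)$. Their mean Gram matrix is at least $I/4$. The relative error is therefore $\prec\sqrt m/d\le d^{-2\delta}$.

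The conditioning event fails with probability smaller than any power of $1/d$, and always $\zeta_J\le1+4R^2\|G\|^4$. Hence $\mathbb E\zeta_J\le d^{-3\delta/2}$ for large $d$. By Markov's inequality, the average of $\zeta_J$ over all $J$ is at most $d^{-\delta}$ with probability $1-o(1)$.

Writing $G_a$ for the columns of $G$, we have the identity
$$R\,\|G^\dagger FG\|_2^2=\frac{d-1}{d}\,\mathrm{Avg}_J\,Q_J(F)+\frac Rd\sum_{a=1}^d|G_a^\dagger FG_a|^2 .$$
The last term is nonnegative. For each $F=F_i$ with $i\geq1$, it is $\prec1/d$, because $F_i$ is traceless. A union bound makes it at most $d^{-\delta}$ for all these $i$. Using (4), we conclude that
$$\Big\|\sum_{i\ge1}c_iA_i\Big\|_2^2\ge\big(1-\theta-O(d^{-\delta})\big)|c|^2,\qquad\|A_i\|_2^2\le1+\theta+O(d^{-\delta}).$$
The matrices $A_i$ with $i\geq1$ are orthogonal to $I$. By (5), including $A_0$ changes these bounds by $O(d^{-\delta/2})$. All errors are below $d^{-\delta/4}$ for large $d$. ∎

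### D.3 Compressing the chain

Take the least $d=2^\kappa$ such that
$$d^{2-4\delta}\ge M+1,\qquad d^{\delta/4}\ge2n .$$
If $n\le2\kappa$, the target itself has Schmidt ranks at most $d$, and we use it. Otherwise, split the chain into a first block of $\kappa$ qubits, $T$ blocks of $b$ qubits, and a last block of $\kappa'$ qubits, with $\kappa\le\kappa'<\kappa+b$.

Let $S_j$ be the set of restrictions of strings in $S\cup\{I\}$ to the first $\kappa+jb$ qubits. We construct maps $\Phi_j$ from $\mathbb C^d$ to these qubits such that
$$\Phi_j^\dagger P\,\Phi_j=\lambda_PA_P\quad(P\in S_j),\qquad\lambda_I=1,\qquad R^{-j/2}\le\lambda_P\le1 . \tag{6}$$
The family $(A_P)$ will be $jd^{-\delta/4}$-good, with $A_I$ in the role of $A_0$.

Take $\Phi_0=I$ and $A_P=P$. Given $\Phi_j$, associate the matrix $A_P\otimes\sigma$ with each string $P\otimes\sigma\in S_{j+1}$. The Gram matrix of this family is a principal submatrix of the previous Gram matrix tensored with an identity. The traces and norms are also as required, so the family is equally good.

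Apply Lemma 5 and put $\Phi_{j+1}=(\Phi_j\otimes I_R)W$. Each non-identity string acquires a factor $R^{-1/2}$, which proves (6) at stage $j+1$. Throughout, $\theta\le nd^{-\delta/4}\le1/2$. None of these choices depends on $V$.

### D.4 Writing the target into the last block

Put $K=2^{\kappa+\kappa'}$. Then $d^2\le K\le d^2R$ and $KR^T=N$. Split each $P\in S\cup\{I\}$ as $P_1\otimes P_2$, with $P_2$ on the last block. The matrices $F_P=A_{P_1}\otimes P_2$ form a $1/2$-good family on $\mathbb C^K$. Let $\Gamma_0$ be their Gram matrix, and define
$$y_I=0,\qquad y_P=t_P/\lambda_{P_1},\qquad Y=\sum_P(\Gamma_0^{-1}y)_PF_P .$$
Then $\mathrm{tr}\,F_P(I+Y)=\delta_{P,I}+y_P$.

The matrix $Y$ is linear in $t$, and $M\le d^{2-4\delta}\le N^{1-2\delta}$. Lemma 3(i) therefore lets us replace $t$ by $N^{-1/2}\gamma$ when bounding $\mathbb E\|Y\|$. After this replacement, $\Gamma_0^{-1}y$ has covariance at most $4R^TI/N=4I/K$. By (G2) and (G3),
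$$\mathbb E_V\|Y\|\prec\sqrt{(M+1)/K}\le d^{-2\delta}.$$
Thus $\|Y\|\le d^{-\delta}$ with probability $1-o(1)$. For each such $V$, Lemma 4 with $\eta=d^{-\delta}$ supplies a vector $z\in\mathbb C^K$ with $\langle z|F_P|z\rangle=\delta_{P,I}+y_P$.

By (6), the vector $\phi=(\Phi_T\otimes I)z$ has norm one and satisfies $t(\phi)=t$. Its Schmidt rank is at most $d$ between blocks, at most $dR$ inside the first and middle blocks, and at most $\sqrt K\le dR$ inside the last block. Lemma 1 gives
$$D_S\le4dR\le n^{C}M^{(1+\delta)/(2-4\delta)} .$$
We also always have $D_S\le4\sqrt N$. Since $\delta$ is arbitrary, the theorem follows. ∎

## E Proof of Theorem 2

Put $p=4nD^2$. We may assume $p\le M$, since otherwise the bound is trivial. The coordinates of $f=t(\phi)$ are real polynomials of degree $2n$ in $p$ variables.

Warren's theorem, in the form that allows zero signs [21], states that $m\ge p$ polynomials of degree at most $e$ in $p$ variables realize at most $(Cem/p)^p$ sign patterns. Apply it to
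$$f_P-\frac aM f_Q,\qquad P,Q\in S,\quad a\in\{-M,\dots,M\}.$$
There are at most $\exp(Cp\log(nM))$ patterns.

For $f\ne0$, its pattern determines a coordinate $Q$ of largest modulus, the sign of $f_Q$, and each ratio $f_P/f_Q$ to within $1/M$. Two vectors with the same pattern thus have unit directions within $2M^{-1/2}$ of each other.

Choose one direction per pattern to form a deterministic set $\mathcal U$. Lemma 3(i) and the Gaussian maximal inequality give
$$\mathbb E\max_{u\in\mathcal U}|u\cdot t|\le C\sqrt{p\log(nM)/N}.$$
By Lemma 3(ii), the expectation in the theorem is at most
$$C\sqrt{p\log(nM)/M}+2M^{-1/2}+C/M .$$
The first term absorbs the others. ∎

## F Proof of Theorem 3

Constants in this appendix may depend on $k$.

### F.1 Labels invisible to local observables

For all $\ell\ge\ell_k$, there are orthonormal $\ell$-qubit states $|\bar0\rangle,|\bar1\rangle$ on whose span every Pauli string of weight $1,\dots,2k$ has vanishing matrix elements. This is the quantum Gilbert–Varshamov argument [22]. A fixed non-identity string commutes with a random stabilizer group on $\ell-1$ generators with probability at most $2^{1-\ell}$, and there are only $O(\ell^{2k})$ strings to consider.

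Divide the chain into blocks with lengths in $[\ell_k,2\ell_k)$. Put $r=\lceil\sqrt{3n}\rceil$ if $k$ is even, and $r=1$ if $k$ is odd. For $\beta,\beta'\in[r]$, define $|\beta,\beta'\rangle$ by encoding $\beta$ in the first $\lceil\log_2r\rceil$ blocks and $\beta'$ in the last $\lceil\log_2r\rceil$ blocks. The remaining blocks are in state $|\bar0\rangle$. We call the two label regions the *end zones*.

These states are orthonormal, and every string of weight $1,\dots,2k$ has zero matrix elements between them. Set
$$\Omega=r^{-1/2}\sum_\beta|\beta,\beta\rangle .$$

### F.2 A perturbation with prescribed first-order effect

A *letter* is one of the $3n$ single-qubit operators $X_i,Y_i,Z_i$. Put $h=\lfloor k/2\rfloor$. For even $k$, name the letters by distinct pairs $(\alpha,\beta)\in[r]^2$. Call a string *split* if $k$ is even, the string has weight $k$, and it avoids both end zones. Call all other strings in $\mathcal P_k$ *plain*.

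Let $c\in\mathbb R^{\mathcal P_k}$. For a tuple of letters, set $c(p_1,\dots,p_k)=c_P$ if the tuple lists the letters of a split string $P$ from left to right. Set it to zero otherwise, including when some name belongs to no letter. Define
$$\frac{v(c)}{\sqrt r}=\sum_{P\text{ plain}}c_P\,P|1,1\rangle+\sum_{P\text{ split}}\sum_{\beta'}c\big(p_1,\dots,p_{h-1},(\alpha,\beta'),p_{h+1},\dots,p_k\big)\,P|\beta,\beta'\rangle .$$
In the second sum, $p_1,\dots,p_k$ are the letters of $P$, and $p_h=(\alpha,\beta)$.

For $Q\in\mathcal P_k$, the matrix element $\langle\Omega|QP|\beta,\beta'\rangle$ equals $r^{-1/2}$ if $Q=P$ and $\beta=\beta'$, and vanishes otherwise. Therefore
$$\langle\Omega|Q|v(c)\rangle=c_Q,\qquad\langle\Omega|v(c)\rangle=0,\qquad\langle\Omega|Q|\Omega\rangle=0 . \tag{7}$$

We claim that $\Omega+v(c)$ has Schmidt ranks $O(n^{(k-1)/2})$. Moving a cut within a block costs a constant factor, so it suffices to consider cuts between blocks. The vector $\Omega$ has rank at most $r$.

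**Plain terms.** For odd $k$, each string has at most $h$ letters on one side of the cut. Grouping by the factor on that side gives rank $O(n^h)$.

For even $k$, either one side has at most $h-1$ letters, or both sides have $h$. In the latter case, a plain string has a letter in an end zone. The side containing this letter has $O(n^{h-1}\log n)$ possibilities. Both bounds are $O(n^{(k-1)/2})$.

**Split terms.** If the cut lies in an end zone, the shorter side carries only part of a label, so the rank is at most $r$. Otherwise, let $j$ be the number of letters to the left of the cut.

* If $j<h$, the left factor is specified by these letters and $\beta$. There are $O(rn^{h-1})$ possibilities.
* If $j>h$, the same count applies to the right factor and $\beta'$.
* If $j=h$, fix $p_1,\dots,p_{h-1}$ and $\alpha$. The coefficient does not depend on $\beta$, and the allowed values of $\beta$ do not depend on the letters to the right of the cut. The remaining sum is thus a product of a sum over $\beta$ on the left and a sum over $\beta',p_{h+1},\dots,p_k$ on the right. This gives $O(rn^{h-1})$ product vectors.

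Since $rn^{h-1}=O(n^{(k-1)/2})$, the claim follows.

### F.3 Removing the second-order error

With $M=|\mathcal P_k|$ and $\Lambda=r^{3/2}M$, we have $|v(c)|\le\Lambda\|c\|_\infty$. Put $\rho=1/(8\Lambda^2)$. Since $\Lambda=O(n^{k+3/4})$, we have $\rho\ge n^{-2k-2}$ for large $n$. Define
$$\Psi(c)_Q=\tfrac12\Big[y_Q\big(1+|v(c)|^2\big)-\langle v(c)|Q|v(c)\rangle\Big].$$
On the cube $\|c\|_\infty\le\rho$, we have
$$\|\Psi(c)\|_\infty\le\rho/2+\Lambda^2\rho^2\le\rho,$$
and $\Psi$ has Lipschitz constant at most $2\Lambda^2\rho=1/4$. It therefore has a fixed point $c$.

By (7), the normalization of $\Omega+v(c)$ has expectation values
$$\frac{2c_Q+\langle v|Q|v\rangle}{1+|v|^2}=y_Q .$$
Lemma 1 gives the required MPS.

Iterating $\Psi$ from zero reaches accuracy $\epsilon$ in $O(\log(2/\epsilon))$ steps. Each $v(c)$ is a sum of polynomially many products of constant-size block states, so each step takes polynomial time. The same is true of the final reduction to minimal Schmidt ranks by standard MPS orthogonalization.

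For Haar random $V$, we have $\mathbb Et_P^2=1/(N+1)$. Hence $\max_{P\in\mathcal P_k}|t_P|\le n^{-2k-2}$ with probability $1-o(1)$, and the upper bound applies. Finally, $|\mathcal Z_k|\ge\binom nk$, so Theorem 1 gives
$$D_{\mathcal P_k}\ge D_{\mathcal Z_k}\ge\sqrt{\tbinom nk/(4n)}=\Omega(n^{(k-1)/2})$$
almost surely. ∎
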